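# How Much Can Convex Multitask Learning Gain from Flexible Task Clusters?

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlexTClus model of Zhong and Kwok uses a convex regularizer to cluster tasks separately on each feature. Its error bounds do not say how much risk is saved when each feature has several clusters. In this paper, we determine the worst-case saving, with its leading constant, for this model and for the best convex regularizer. We consider $T$ regression tasks with Gaussian noise and nearly orthogonal designs of equal scale, with at most $k$ clusters per feature, where $k\to\infty$ and $T\ge k^4$. Optimally tuned FlexTClus saves a fraction $(3/\pi+o(1))/k^2$ of the prediction risk of single-task least squares. No convex regularizer chosen before seeing the outputs saves more than $(\pi+o(1))/k^2$, even if an oracle sets its strength and the clusters are arbitrarily far apart. This bound is attained by a sorted regularizer whose weights come from Student's $t$ distribution with three degrees of freedom. It does not depend on $k$, has the same per-iteration cost as FlexTClus, and attains the optimal trade-off with negative transfer among convex regularizers of fixed strength. For orthogonal designs and $T\ge k^6$, the best saving over all estimators is $(2+o(1))\log k/k^2$.

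## 1. Introduction

Multitask learning (MTL) reduces estimation error by sharing data among related tasks. Sharing among unrelated tasks can increase the error instead, which is known as negative transfer. A common response is to let the learner cluster the tasks, preferably by solving a convex problem (Jacob et al., 2008).

The FlexTClus model (Zhong & Kwok, 2012) allows a different clustering on every feature. It penalizes all pairwise differences between the tasks' weights on that feature, and needs neither the number of clusters nor their values. Its analysis gives the single-task error rate in general, and the pooled rate when all tasks are identical. Recently, Li & Li (2026) obtained minimax rates for pairwise fusion in terms of the number of weights that differ from their feature's most common value. However, when there are several large clusters, both analyses give only the order of the single-task error. An oracle that knew the $k$ clusters among $T$ tasks would reduce this error by a factor of $T/k$. It is natural to ask how much of this reduction a better analysis, or a better regularizer, could deliver.

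The choice of a convex regularizer has been studied from several directions. The worst-case denoising risk of a given regularizer is governed by its subdifferential (Oymak & Hassibi, 2016; see also Amelunxen et al., 2014). Regularizers can be built from convex hulls of structured signals (Chandrasekaran et al., 2012), including signals with few distinct values (Jalali et al., 2019). Traonmilin et al. (2021) study optimal regularizers for noiseless recovery, and Celentano & Montanari (2022) give barriers for convex penalties under a given prior. Our question differs in that one regularizer must handle all cluster sizes and all cluster values.

In this paper, we answer this question for a large number of clusters. Table 1 summarizes the results. Within convex regularization, the saving of FlexTClus can be improved by the factor $\pi^2/3\approx3.29$ and no more. The lower bound uses the fact that the cluster values are unknown. It rounds one vector to many shifted grids, and shows that every convex regularizer does poorly on one of the roundings, up to a permutation of the tasks.

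*Table 1.* Worst-case fraction of the least squares risk that is saved, up to a factor $1+o(1)$ as $k\to\infty$. Here $\kappa$ is the joint condition number of the designs (Section 2).

| Method | Saving | Conditions |
|---|---|---|
| FlexTClus, optimally tuned | $3/(\pi k^2)$ | $T\ge k^4$, $\kappa\to1$ |
| Student weights | $\pi/k^2$ | $T\ge k^4$, $\kappa\to1$ |
| Best convex regularizer | $\pi/k^2$ | $T\ge k^4$, $\kappa\to1$ |
| Best estimator | $2\log k/k^2$ | $T\ge k^6$, $\kappa=1$ |

The last row depends on the least Fisher information of a $k$-component Gaussian location mixture. Barletta & Dytso (2026) recently proved that this is at least a constant multiple of $\log k/k^2$. We prove that the sharp constant is 2.

**Notation**: $\|\cdot\|_F$ is the Frobenius norm, $\mathbf Z$ is a matrix or vector of independent standard normals, and $\{x\}$ is the fractional part of $x$. The standard normal density and quantile function are $\varphi$ and $q$. The letter $C$ denotes absolute constants that may change from line to line, and $\epsilon_k=\sqrt{\log k/k}$.

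## 2. The Model

There are $T$ tasks and $D$ features. Task $t$ has a fixed design $\mathbf X^{(t)}$ of full column rank, and outputs $\mathbf y^{(t)}$ equal to $\mathbf X^{(t)}\mathbf w_t$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known. Let $\mathbf W=[\mathbf w_1,\dots,\mathbf w_T]$. We write $\mathcal W_k$ for the set of $D\times T$ matrices with at most $k$ distinct values in each row.

The single-task least squares estimates form a matrix $\mathbf Y=\mathbf W+\boldsymbol\Xi$. The noise $\boldsymbol\Xi$ is Gaussian, and its covariance $\boldsymbol\Sigma$ acts on column $t$ as $\sigma^2(\mathbf X^{(t)\prime}\mathbf X^{(t)})^{-1}$. Let $a$ and $b$ be the smallest and largest eigenvalues of $\boldsymbol\Sigma$, and let $\kappa=b/a$. Orthogonal designs of equal scale have $\kappa=1$. Standard Gaussian designs with $n$ samples per task have $\kappa\to1$ in probability when $n/(D+\log T)\to\infty$.

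We use the prediction loss
$$\|\mathbf A\|_X^2=\sigma^{-2}\sum_t\|\mathbf X^{(t)}\mathbf A_{\cdot t}\|^2=\langle\mathbf A,\boldsymbol\Sigma^{-1}\mathbf A\rangle,$$
under which least squares has risk $DT$. The fraction of this risk saved by an estimator $\hat{\mathbf W}$, and its worst case, are
$$\operatorname{gain}(\mathbf W)=1-\frac{\mathbb E\|\hat{\mathbf W}-\mathbf W\|_X^2}{DT},\qquad \operatorname{gain}_k=\inf_{\mathbf W\in\mathcal W_k}\operatorname{gain}(\mathbf W).$$
The *negative transfer* of the estimator is the supremum of $-\operatorname{gain}(\mathbf W)$ over all real matrices $\mathbf W$.

A *convex regularizer* is a closed proper convex function $\Omega:\mathbb R^{D\times T}\to\mathbb R\cup\{\infty\}$. It may depend on $k$, $\sigma$ and the designs, but not on the outputs or on $\mathbf W$. No symmetry or separability is assumed. For $\lambda>0$, it gives the estimator
$$\hat{\mathbf W}=\arg\min_{\mathbf B}\ \tfrac12\|\mathbf Y-\mathbf B\|_X^2+\lambda\Omega(\mathbf B).\tag{1}$$
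The first term is the usual training loss, up to scaling and an additive constant.

FlexTClus returns $\hat{\mathbf W}=\mathbf U+\mathbf V$, where $(\mathbf U,\mathbf V)$ minimizes
$$\sum_t\|\mathbf y^{(t)}-\mathbf X^{(t)}(\mathbf u_t+\mathbf v_t)\|^2+\lambda_1\|\mathbf U\|_{clus}+\lambda_2\|\mathbf U\|_F^2+\lambda_3\|\mathbf V\|_F^2,\tag{2}$$
and $\|\mathbf U\|_{clus}=\sum_d\sum_{i<j}|U_{di}-U_{dj}|$. We allow $\lambda_1>0$, $\lambda_2\ge0$ and $0<\lambda_3\le\infty$, where $\lambda_3=\infty$ forces $\mathbf V=\mathbf 0$.

### 2.1. Sorted Regularizers and Student Weights

Let $B_{d(1)}\le\dots\le B_{d(T)}$ be the sorted entries of row $d$ of $\mathbf B$. For weights $c_1\le\dots\le c_T$, define
$$\Omega_{\mathbf c}(\mathbf B)=\sum_d\sum_t c_tB_{d(t)}.$$
This is the maximum of $\langle\mathbf S,\mathbf B\rangle$ over all $\mathbf S$ whose rows are permutations of $\mathbf c$, and is therefore convex. Such regularizers appear in (Bach, 2011), and are analogues of the sorted $\ell_1$ norms (Bogdan et al., 2015). The equally spaced weights $c_t=2t-T-1$ give $\|\cdot\|_{clus}$.

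Let $J$ be the quantile function of the density $\frac2\pi(1+x^2)^{-2}$, which is Student's $t_3$ distribution scaled to unit variance. The *Student weights* are
$$c_t=T\int_{(t-1)/T}^{t/T}J(u)\,du.$$

The following heuristic motivates this choice, and is not used in the proofs. Suppose the weights are the quantiles of a density $\phi$ with mean zero and unit variance. The correlation between the noise and the best subgradient, under the worst cluster sizes, is then about $(\int\sqrt\phi)^2/(2\sqrt\pi k)$. The inequality of Carlson (1934) gives $(\int\sqrt\phi)^4\le4\pi^2$, with equality for the Student density. The uniform density, which corresponds to $\|\cdot\|_{clus}$, gives 12.

### 2.2. Properties

Our first result bounds the gain of the Student weights. Different features may have different numbers of clusters.

**Theorem 1.** *Use the Student weights in (1), with a fixed $\lambda$. Let*
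$$\gamma(k)=\Big(\frac{\sqrt\pi}{k+C\log(2k)}-C\sqrt{\frac{k\log(2T)}{T}}\Big)_+ .$$
*If row $d$ of $\mathbf W$ has $k_d$ distinct values, then*
$$\operatorname{gain}(\mathbf W)\ge\frac{2\lambda\sqrt a}{D}\sum_d\gamma(k_d)-b\lambda^2 .$$
*In particular, the negative transfer is at most $b\lambda^2$. If $k\ge3$, $T\ge k^4$ and $\lambda=\sqrt{\pi a}/(bk)$, then*
$$\operatorname{gain}_k\ge(1-C\epsilon_k)\frac{\pi}{\kappa k^2}.$$

The main result is that no convex regularizer does better to leading order.

**Theorem 2.** *Let $k\ge3$ and $T\ge k^4$. For every convex regularizer, and every choice of $\lambda$ as a function of the data and the true $\mathbf W$, estimator (1) satisfies*
$$\operatorname{gain}_k\le(1+C\epsilon_k)\frac{\kappa\pi}{k^2}.$$
*This remains true if $\mathcal W_k$ is restricted to matrices whose clusters are separated by any prescribed distance.*

With widely separated clusters and $\kappa=1$, grouping and averaging nearby entries of $\mathbf Y$ has gain close to $1-k/T$. Thus the hard instances in Theorem 2 are statistically easy.

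Theorem 2 allows one parameter to be tuned. For FlexTClus, we can allow all three.

**Theorem 3.** *Let $k\ge2$ and $T\ge k^4$. For every choice of $(\lambda_1,\lambda_2,\lambda_3)$ as a function of the data and the true $\mathbf W$, FlexTClus satisfies*
$$\operatorname{gain}_k\le\kappa\Big(\sqrt{\frac{3}{\pi(k^2-1)}}+C\sqrt{\frac kT}\Big)^2 .$$
*With $\lambda_2=0$, $\lambda_3=\infty$ and a suitable fixed $\lambda_1$, it has $\operatorname{gain}_k\ge3(1-k/T)^2/(\kappa\pi k^2)$.*

Moreover, any gain must be paid for by negative transfer, and the Student weights give the optimal trade-off.

**Corollary 1.** *Consider estimators (1) with fixed $\lambda$.*

1. *If the negative transfer is zero, then $\hat{\mathbf W}=\mathbf Y$.*
2. *Fix $u\in(0,1]$, and let $k\to\infty$ with $T\ge k^4$ and $\kappa\to1$. Among estimators with negative transfer at most $u^2\pi/k^2$, the supremum of $\operatorname{gain}_k$ is $(2u-u^2+o(1))\pi/k^2$. The Student weights attain this.*

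Finally, dropping convexity improves the worst case by a logarithmic factor. The next result also limits data-dependent regularizers, such as that of adaptive FlexTClus.

**Theorem 4.** *Let $\kappa=1$, $T\ge k^6$ and $k\to\infty$. Uniformly in $D$ and $T$, the supremum of $\operatorname{gain}_k$ over all estimators is $(2+o(1))\log k/k^2$.*

### 2.3. Optimization via Isotonic Regression

The proximal step of $\Omega_{\mathbf c}$ is standard. For each row $\mathbf z$, it minimizes $\frac12\|\mathbf v-\mathbf z\|^2+\mu\sum_tc_tv_{(t)}$. The minimizer is ordered like $\mathbf z$, and the regularizer is linear on vectors with this order. Hence one sorts $\mathbf z$, subtracts $\mu\mathbf c$, applies isotonic regression, and restores the order. With $n$ samples per task, an accelerated proximal iteration (Beck & Teboulle, 2009) takes $O(nDT+DT\log T)$ time, as for FlexTClus.

## 3. Proofs

### 3.1. Preliminaries

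For any estimator, put $\mathbf G=\boldsymbol\Sigma^{-1}(\mathbf Y-\hat{\mathbf W})$. Since $\hat{\mathbf W}-\mathbf W=\boldsymbol\Xi-\boldsymbol\Sigma\mathbf G$,
$$\|\boldsymbol\Xi\|_X^2-\|\hat{\mathbf W}-\mathbf W\|_X^2=2\langle\mathbf G,\boldsymbol\Xi\rangle-\langle\mathbf G,\boldsymbol\Sigma\mathbf G\rangle.\tag{3}$$
The expectation of (3) is $DT\operatorname{gain}(\mathbf W)$. For estimator (1), $\mathbf G\in\lambda\partial\Omega(\hat{\mathbf W})$.

Adding independent Gaussian noise and applying Jensen's inequality shows that, for convex $h$,
$$\mathbb Eh(\sqrt a\,\mathbf Z)\le\mathbb Eh(\boldsymbol\Xi)\le\mathbb Eh(\sqrt b\,\mathbf Z).\tag{4}$$

We identify a vector in $\mathbb R^m$ with the step function taking its values on $m$ equal subintervals of $(0,1)$. Let $\mathbf Z^\uparrow$ be a sorted sample of $m$ standard normals. Bobkov & Ledoux (2019, Corollary 6.14) show that $\mathbb E\int_0^1(\mathbf Z^\uparrow-q)^2$ is of order $\log\log m/m$ for $m\ge3$. We need only
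$$\mathbb E\int_0^1(\mathbf Z^\uparrow-q)^2\le\frac{C\log(2m)}m\qquad(m\ge1).\tag{5}$$

Let $I(u)=\int_u^1q=\varphi(q(u))$. This function is concave, vanishes at 0 and 1, and satisfies $\int_0^1I=\int\varphi^2=1/(2\sqrt\pi)$.

All our bounds against convex regularizers go through the following lemma.

**Lemma 1.** *Let $r\ge0$. Suppose that for all $\rho,\eta>0$ there are $\mathbf W\in\mathcal W_k$ and a nonnegative, convex, positively homogeneous function $R$ with $\mathbb ER(\mathbf Z)^2\le DTr^2$, such that under $\mathbf W$,*
$$\|\hat{\mathbf W}-\mathbf W\|_F\le\rho\ \Longrightarrow\ \langle\mathbf G,\boldsymbol\Xi\rangle\le\|\mathbf G\|_F\big(R(\boldsymbol\Xi)+\eta\|\boldsymbol\Xi\|_F\big).\tag{6}$$
*Then $\operatorname{gain}_k\le\kappa r^2$. If also $a\|\mathbf G\|_F^2\le DTH$ always holds, where $H\le\kappa r^2$, then $\operatorname{gain}_k\le2r\sqrt{\kappa H}-H$.*

*Proof.* Let $\mathcal E$ be the event on the left of (6), and let $m^2=a\,\mathbb E[\|\mathbf G\|_F^2;\mathcal E]/(DT)$. Off $\mathcal E$, (3) is at most $(\|\boldsymbol\Xi\|_X^2-\rho^2/b)_+$. On $\mathcal E$, use (6) and $\langle\mathbf G,\boldsymbol\Sigma\mathbf G\rangle\ge a\|\mathbf G\|_F^2$. Cauchy–Schwarz and (4) give
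$$\operatorname{gain}(\mathbf W)\le2m\sqrt\kappa\,(r+\eta)-m^2+\frac{\mathbb E(\|\boldsymbol\Xi\|_X^2-\rho^2/b)_+}{DT}.$$
Maximize over $m\ge0$, or over $m\le\sqrt H$ for the second claim. Then let $\rho\to\infty$ and $\eta\to0$. ∎

### 3.2. The Student Weights

For a partition $\mathcal P$ of $(0,1)$ into intervals, let $q_{\mathcal P}(u)=q\big((u-u_1)/(u_2-u_1)\big)$ on each interval $(u_1,u_2)$ of $\mathcal P$.

**Lemma 2.** *If $\mathcal P$ has $k$ intervals, then $\int_0^1Jq_{\mathcal P}\ge\sqrt\pi/(k+C\log(2k))$.*

*Proof.* Each interval contributes a nonnegative amount, since $J$ and $q$ increase and $\int q=0$. Refining $\mathcal P$ cannot increase the integral. Indeed, on an old interval it replaces an increasing function by a rearrangement of that function.

Substitute $u=\frac2\pi\int_0^\alpha\sin^2$, with $\alpha\in(0,\pi)$. Then $J(u)=-\cot\alpha$ and $J'(u)=\pi/(2\sin^4\alpha)$. Consider an interval $(u_1,u_1+p)$ of length $\ell$ in the variable $\alpha$, on which $\sin\alpha$ has minimum $s_->0$ and maximum $s_+$. Then $p\ge\frac2\pi s_-^2\ell$. Integrating by parts, its contribution is
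$$p\int_{u_1}^{u_1+p}I\Big(\frac{u-u_1}{p}\Big)J'(u)\,du\ \ge\ \frac{p^2}{2\sqrt\pi}\cdot\frac{\pi}{2s_+^4}\ \ge\ \pi^{-3/2}\ell^2e^{-4v},\tag{7}$$
where $v=\log(s_+/s_-)$.

Let $m=\lceil\log_2(4k)\rceil$. Refine $\mathcal P$ at $\alpha=\pi2^{-j}$ and $\alpha=\pi-\pi2^{-j}$ for $1\le j\le m$, and discard the intervals lying within $\pi2^{-m}$ of either end. At most $k+2m$ intervals remain, and $\sum\ell_i\ge\pi(1-\frac1{2k})$.

Since $\sin2\alpha\le2\sin\alpha$, we have $v_i\le\log2$ and $\sum v_i\le2m\log2$. By convexity, $e^{4v}\le1+15v/\log2$ on $[0,\log2]$. Hence $\sum e^{4v_i}\le k+32m$. By (7) and Cauchy–Schwarz,
$$\int_0^1Jq_{\mathcal P}\ge\pi^{-3/2}\frac{(\sum\ell_i)^2}{\sum e^{4v_i}}\ge\frac{\sqrt\pi\,(1-\frac1{2k})^2}{k+32m}.\qquad∎$$

*Proof of Theorem 1.* Let $\mathcal F$ be the set of matrices whose rows are permutations of $\mathbf c$, ordered like the corresponding rows of $\mathbf W$ with ties broken arbitrarily. Then $\mathcal F\subseteq\partial\Omega_{\mathbf c}(\mathbf W)$.

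For $\mathbf S\in\mathcal F$, monotonicity of the subdifferential gives $\langle\mathbf G-\lambda\mathbf S,\hat{\mathbf W}-\mathbf W\rangle\ge0$. By Cauchy–Schwarz, this implies the standard bound $\|\hat{\mathbf W}-\mathbf W\|_X\le\|\boldsymbol\Xi-\lambda\boldsymbol\Sigma\mathbf S\|_X$ (cf. Oymak & Hassibi, 2016). Expanding the square, choosing the best $\mathbf S$ and using (4), we obtain
$$DT\operatorname{gain}(\mathbf W)\ge2\lambda\sqrt a\ \mathbb E\max_{\mathbf S\in\mathcal F}\langle\mathbf S,\mathbf Z\rangle-b\lambda^2D\|\mathbf c\|^2.\tag{8}$$
This holds for any nondecreasing weights. For the Student weights, $\|\mathbf c\|^2\le T\int J^2=T$.

The maximum in (8) splits over the rows, and each row's term has nonnegative expectation. Order the tasks so that row $d$ of $\mathbf W$ is nondecreasing. Its clusters then define a partition $\mathcal P$ into $k_d$ intervals. The row's term is $T\int J\mathbf Z^\uparrow$, where $\mathbf Z^\uparrow$ is the noise row sorted within each cluster.

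Applying (5) to each cluster gives $\mathbb E\int(\mathbf Z^\uparrow-q_{\mathcal P})^2\le Ck_d\log(2T)/T$. By Lemma 2 and Cauchy–Schwarz, the row's term has expectation at least $T\gamma(k_d)$. This proves the first claim. The last claim follows because $\gamma$ is nonincreasing, and $\gamma(k)\ge(1-C\epsilon_k)\sqrt\pi/k$ when $T\ge k^4$. ∎

### 3.3. A Hard Family of Clusterings

For a finite set $\mathcal S\subset\mathbb R^T$ and $\boldsymbol\theta\in\mathcal S$, define
$$\mathcal C_{\boldsymbol\theta}=\{\mathbf g:\langle\mathbf g,\tilde{\boldsymbol\theta}-\boldsymbol\theta\rangle\le0\ \text{ for all }\tilde{\boldsymbol\theta}\in\mathcal S\},\qquad R_{\boldsymbol\theta}(\mathbf z)=\max_{\mathbf g\in\mathcal C_{\boldsymbol\theta},\ \|\mathbf g\|\le1}\langle\mathbf g,\mathbf z\rangle.$$
The next proposition gives a set for which all these normal cones are small.

**Proposition 1.** *For $k\ge3$ and $T\ge k^4$, there is a finite set $\mathcal S$ of vectors with at most $k$ distinct entries, any two distinct entries of a vector being at least 1 apart, such that every $\boldsymbol\theta\in\mathcal S$ satisfies*
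$$\mathbb ER_{\boldsymbol\theta}(\mathbf Z)^2\le Tr^2,\qquad r=(1+C\epsilon_k)\sqrt\pi/k.$$

*Proof.* **Construction.** Let $K=k-1$ and $M=k^3$. Let $p(x)=\frac2K\sin^2(\pi x/K)$ on $[0,K]$, and $p=0$ elsewhere. This is the density of least Fisher information on an interval (see Bickel, 1981). With $\delta(x)=\min(x,K-x)$, it satisfies on $(0,K)$
$$\frac{8\delta^2}{K^3}\le p\le\frac{2\pi^2\delta^2}{K^3},\qquad|p'|\le\frac{4\pi^2\delta}{K^3},\qquad|p''|\le\frac{4\pi^2}{K^3},\qquad\int\frac{p'^2}p=\frac{4\pi^2}{K^2}.\tag{9}$$

Let $F$ be its distribution function, and let $x_t=F^{-1}\big((t-\frac12)/T\big)$. For $s\in\frac1M\mathbb Z$, round each $x_t$ down to the grid $s+\mathbb Z$:
$$\theta^s_t=x_t-\{x_t-s\}.$$
Call the intervals $[s+j,s+j+1)$ *cells*. At most $k$ cells meet $(0,K)$, so $\boldsymbol\theta^s$ has at most $k$ distinct entries. It depends only on $s$ modulo 1. Let $\mathcal S$ consist of all coordinate permutations of these vectors. By symmetry, it suffices to treat $\boldsymbol\theta=\boldsymbol\theta^s$.

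Let $f$ be the step function obtained by averaging $q$ over each interval $[i/M,(i+1)/M)$. It is nondecreasing and has mean zero. We record three further properties.

- It is the best $L^2$ approximation of $q$ with these steps. So (5) gives $\int(f-q)^2\le C\log k/k^3$.
- Each value $\mu$ of $f$ is the mean of a standard normal $Z$ given an event of probability $1/M$. Jensen's inequality gives $e^{\mu^2}\le M\,\mathbb Ee^{\mu Z}$. Hence $|f|\le L:=\sqrt{2\log M}$.
- The function $I_f(u)=\int_u^1f$ interpolates $I$ linearly. So it is $L$-Lipschitz, $0\le I_f\le I\le1$, and $c_f:=\int_0^1I_f\le1/(2\sqrt\pi)$.

For $x\in(0,K)$ in a cell $Q$, let $p_Q=\int_Qp$ and $\tau(x)=p_Q^{-1}\int_{Q\cap(-\infty,x]}p$. Define
$$\zeta(x)=f(\tau(x)),\qquad\psi(x)=f(\{x-s\}),\qquad h=\zeta-\psi.$$
We will show that $\zeta$ approximates the sorted noise, that $\psi$ has nonpositive inner product with every sorted vector in the cone, and that $h$ has small inner product with every sorted vector.

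**Step 1: permutations and shifts.** Let $\mathbf g\in\mathcal C_{\boldsymbol\theta}$. Comparing $\boldsymbol\theta$ with its transpositions gives $g_i\le g_j$ whenever $\theta_i<\theta_j$. The cone is also invariant under permutations within clusters. Let $\mathbf g^\uparrow$ and $\mathbf Z^\uparrow$ be $\mathbf g$ and $\mathbf Z$ sorted within clusters. Then $\mathbf g^\uparrow$ lies in $\mathcal C_{\boldsymbol\theta}$, is nondecreasing, and satisfies $\langle\mathbf g,\mathbf Z\rangle\le\langle\mathbf g^\uparrow,\mathbf Z^\uparrow\rangle$.

For $v\in\{1/M,\dots,(M-1)/M\}$, shifting the grid gives
$$\theta_t^{s+v}-\theta_t^s=v-\mathbf 1[\{x_t-s\}<v].$$
If $j_v\ge0$ is the jump of $f$ at $v$, then $f(u)=\sum_vj_v(v-\mathbf 1[u<v])$, because both sides have mean zero and the same jumps. Thus $(\psi(x_t))_t$ is a nonnegative combination of the vectors $\boldsymbol\theta^{s+v}-\boldsymbol\theta^s$, and $\sum_tg_t^\uparrow\psi(x_t)\le0$. It follows that
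$$\langle\mathbf g,\mathbf Z\rangle\le\|\mathbf g\|\Lambda+\sum_tg_t^\uparrow h(x_t),\qquad\Lambda^2=\sum_t\big(Z_t^\uparrow-\zeta(x_t)\big)^2.\tag{10}$$

**Step 2: discretization errors.** Consider a cell $Q$ containing $m\ge1$ of the points $x_t$. Then $|m-Tp_Q|<1$. The values of $\tau$ at these points are $\tau_i=(i-1+\omega)/(Tp_Q)$ for some $\omega\in[0,1)$. Hence $|\tau_i-u|\le2/m$ for $u\in[(i-1)/m,i/m)$.

For such $u$, $|f(\tau_i)-f(u)|$ is at most the oscillation of $f$ on $[(i-3)/m,(i+2)/m]\cap[0,1)$. These oscillations are at most $2L$ each and sum to at most $CL$, so their squares sum to at most $CL^2$. By (5) and the triangle inequality, the cell contributes at most $C(\log(2m)+m\log k/k^3+L^2)$ to $\mathbb E\Lambda^2$. Summing over the cells and using $T\ge k^4$ gives
$$\mathbb E\Lambda^2\le CT\epsilon_k^2/k^2.\tag{11}$$

Next, let $g(x)=g_t^\uparrow$ on the interval where $(t-1)/T\le F(x)<t/T$. This is a nondecreasing step function, and $\|g\|_p^2:=\int g^2p=\|\mathbf g\|^2/T$. The function $h$ is bounded by $2L$ and has total variation at most $CkL$. Its squared oscillations on these $T$ intervals therefore sum to at most $CkL^2$. By Cauchy–Schwarz,
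$$\sum_tg_t^\uparrow h(x_t)\le T\int ghp+CL\sqrt k\,\|\mathbf g\|.\tag{12}$$

**Step 3: the main term.** Let
$$e(x)=-\int_0^xhp-c_fp(x),\qquad w=\min(\delta,\delta^2).$$
We claim that
$$|e|\le CLK^{-3}w\quad\text{on }[0,K].\tag{13}$$

The function $\zeta p$ integrates to zero on each cell. Also $\int\psi p=0$, because $\sum_{j\in\mathbb Z}p(x+j)=1$ for all $x$. So $-\int_0^xhp=\int_x^Khp$. For $\delta(x)\le1$, (13) now follows from $|h|\le2L$ and (9).

Suppose $\delta(x)\ge1$, and let $Q$ be the cell of $x$. We have $-\int_0^x\zeta p=p_QI_f(\tau(x))$. Moreover, $\psi$ is the derivative of the continuous function $-I_f(\{x-s\})$. Integrating $\psi p$ by parts gives
$$e(x)=\Big[p_QI_f(\tau(x))-p(x)I_f(\{x-s\})\Big]+\int_0^xp'(y)\big(I_f(\{y-s\})-c_f\big)\,dy.$$

On $Q$, the density differs from $p(x)$ by at most $\beta=8\pi^2\delta(x)/K^3$. Hence $|p_Q-p(x)|\le\beta$ and $p_Q|\tau(x)-\{x-s\}|\le2\beta$. The bracket is thus at most $(2L+1)\beta$ in absolute value.

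The function $I_f(\{y-s\})-c_f$ is periodic with mean zero, and has an antiderivative bounded by 1. For $x\le K/2$, a second integration by parts bounds the absolute value of the integral by $|p'(x)|+\int_0^x|p''|\le\beta$. The same integral over all of $[0,K]$ equals $\int\psi p=0$. So for $x>K/2$ we can integrate from $K$ instead, and get the same bound. This proves (13).

Now $hp=-c_fp'-e'$, the measure $dg$ is nonnegative, and $e$ and $w$ vanish at both ends. Therefore
$$\int ghp=-c_f\int gp'+\int e\,dg\ \le\ -c_f\int gp'-CLK^{-3}\int gw'.$$
By (9), $\int w'^2/p\le5K^3/4$. Applying Cauchy–Schwarz to both terms yields
$$\int ghp\le\Big(\frac{\sqrt\pi}K+CLK^{-3/2}\Big)\|g\|_p.\tag{14}$$

Combining (10), (12) and (14), and using $T\ge k^4$, we obtain $R_{\boldsymbol\theta}(\mathbf Z)\le\Lambda+\sqrt T(1+C\epsilon_k)\sqrt\pi/k$. The proposition follows from (11). ∎

### 3.4. Arbitrary Convex Regularizers

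*Proof of Theorem 2.* Let $\mathcal S^D$ be the set of matrices with rows in $\mathcal S$. For $\boldsymbol\Theta\in\mathcal S^D$, define $\mathcal C_{\boldsymbol\Theta}$ and $R_{\boldsymbol\Theta}$ as above, relative to $\mathcal S^D$. This cone is the product of the cones of the rows, so $\mathbb ER_{\boldsymbol\Theta}(\mathbf Z)^2\le DTr^2$.

Fix $\rho,\eta>0$, and let
$$\Omega_\rho(\mathbf B)=\min_{\|\mathbf A\|_F\le\rho}\Omega(\mathbf B+\mathbf A).$$
For a large $\Delta$, choose $\boldsymbol\Theta\in\mathcal S^D$ to maximize $\Omega_\rho(\Delta\boldsymbol\Theta)$, and set $\mathbf W=\Delta\boldsymbol\Theta$. Its clusters are at least $\Delta$ apart.

Suppose $\|\hat{\mathbf W}-\mathbf W\|_F\le\rho$. For each $\tilde{\boldsymbol\Theta}\in\mathcal S^D$,
$$\infty>\Omega(\hat{\mathbf W})\ge\Omega_\rho(\mathbf W)\ge\Omega_\rho(\Delta\tilde{\boldsymbol\Theta}).$$
So some $\mathbf B$ within distance $\rho$ of $\Delta\tilde{\boldsymbol\Theta}$ has $\Omega(\mathbf B)\le\Omega(\hat{\mathbf W})$. Whatever the value of $\lambda$, the subgradient inequality gives $\langle\mathbf G,\mathbf B-\hat{\mathbf W}\rangle\le0$. Hence
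$$\langle\mathbf G,\tilde{\boldsymbol\Theta}-\boldsymbol\Theta\rangle\le\frac{2\rho}{\Delta}\|\mathbf G\|_F\qquad\text{for all }\tilde{\boldsymbol\Theta}\in\mathcal S^D.$$

The unit sphere is compact and $\mathcal S^D$ is finite. So for all sufficiently large $\Delta$, these inequalities imply that either $\mathbf G=\mathbf 0$, or $\mathbf G/\|\mathbf G\|_F$ is within $\eta$ of a unit vector of $\mathcal C_{\boldsymbol\Theta}$. Thus (6) holds with $R=R_{\boldsymbol\Theta}$, and Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* We first show that negative transfer at most $H$ implies
$$\|\mathbf Y-\hat{\mathbf W}\|_X^2\le DTH\quad\text{for every }\mathbf Y.\tag{15}$$
This is related to the large signal bias of Bellec (2018). Choose coordinates in which $\|\cdot\|_X$ is Euclidean, so that $\boldsymbol\Xi$ is standard normal. The residual $\Gamma(\mathbf Y)=\mathbf Y-\hat{\mathbf W}$ of a proximal map is monotone and 1-Lipschitz.

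Fix $\mathbf Y_0$ with $\mathbf A=\Gamma(\mathbf Y_0)\ne\mathbf 0$. Draw $\mathbf W=\mathbf Y_0+s^2\mathbf A+s\mathbf Z$, with $\mathbf Z$ independent of $\boldsymbol\Xi$. By monotonicity,
$$\|\Gamma(\mathbf Y)\|\ge\frac{\langle\mathbf A,\mathbf Y-\mathbf Y_0\rangle}{\|\mathbf Y-\mathbf Y_0\|},$$
and the right side tends to $\|\mathbf A\|$ as $s\to\infty$. With $m_s^2=\mathbb E\|\Gamma(\mathbf Y)\|^2$, Fatou's lemma gives $\liminf m_s\ge\|\mathbf A\|$. Also, $\mathbb E\|\mathbb E[\boldsymbol\Xi\mid\mathbf Y]\|^2=DT/(1+s^2)$. Averaging (3) over $\mathbf W$ therefore gives
$$DTH\ge m_s^2-2m_s\sqrt{DT/(1+s^2)}.$$
Letting $s\to\infty$ proves (15), and with it part 1.

By (15), $a\|\mathbf G\|_F^2\le DTH$. The upper bound in part 2 follows from the second claim of Lemma 1, with $H=u^2\pi/k^2$ and (6) verified as in Theorem 2. The matching lower bound is Theorem 1 with $\lambda=u\sqrt{\pi/b}/k$. ∎

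### 3.5. FlexTClus

*Proof of Theorem 3.* For the lower bound, use (8) with $c_t=2t-T-1$, so that $\|\mathbf c\|^2\le T^3/3$. Each pair of tasks in a common cluster contributes $\mathbb E|Z_1-Z_2|=2/\sqrt\pi$ to the expected maximum, and the other pairs contribute zero. Each row has at least $(T^2/k-T)/2$ such pairs. Optimizing $\lambda$ gives the claim.

For the upper bound, divide the tasks into $k$ clusters whose sizes $m_j$ differ by at most one. Let every row of $\mathbf W$ equal $j\Delta$ on cluster $j$. Let $\Pi$ average each row within these clusters, and let $\Pi^\perp$ be the complementary projection. We verify (6) for large $\Delta>4\rho$. Assume $\|\hat{\mathbf W}-\mathbf W\|_F\le\rho$.

The optimality conditions of (2) give
$$\sigma^2\mathbf G=\tfrac{\lambda_1}2\mathbf S+\lambda_2\mathbf U,\qquad\mathbf V=\sigma^2\mathbf G/\lambda_3,\qquad\mathbf S\in\partial\|\mathbf U\|_{clus}.$$
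Put $\tilde{\mathbf U}=(1+\lambda_2/\lambda_3)\mathbf U$ and $\beta=\lambda_1/(2\lambda_3)$. Then
$$\hat{\mathbf W}=\tilde{\mathbf U}+\beta\mathbf S,\qquad\mathbf G=\mu_1\mathbf S+\mu_2\tilde{\mathbf U}$$
for some $\mu_1,\mu_2\ge0$. Since $\langle\mathbf S,\tilde{\mathbf U}\rangle=\|\tilde{\mathbf U}\|_{clus}\ge0$, both summands of $\mathbf G$ have norm at most $\|\mathbf G\|_F$.

We can write $S_{di}=\sum_{j\ne i}e_{dij}$, where $e_{dij}=-e_{dji}\in[-1,1]$ equals the sign of $\tilde U_{di}-\tilde U_{dj}$ when this is nonzero. So the rows of $\mathbf S$ sum to zero and are ordered like those of $\tilde{\mathbf U}$. Consequently,
$$|\hat W_{di}-\hat W_{dj}|=|\tilde U_{di}-\tilde U_{dj}|+\beta|S_{di}-S_{dj}|.$$
For any matrix $\mathbf A$, $\|\Pi^\perp\mathbf A\|_F^2$ is a positive combination of squared within-cluster differences. Hence $\|\Pi^\perp\tilde{\mathbf U}\|_F$ and $\beta\|\Pi^\perp\mathbf S\|_F$ are both at most $\|\Pi^\perp\hat{\mathbf W}\|_F\le\rho$.

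The row means of $\tilde{\mathbf U}$ equal those of $\hat{\mathbf W}$, so $\|\tilde{\mathbf U}\|_F\ge\Delta-\rho$. Thus
$$\|\mu_2\Pi^\perp\tilde{\mathbf U}\|_F\le\frac{\rho}{\Delta-\rho}\|\mathbf G\|_F.$$
For the term $\mu_1\Pi^\perp\mathbf S$, there are two cases.

- If $\beta\|\mathbf S\|_F\ge\Delta/4$, then $\|\mu_1\Pi^\perp\mathbf S\|_F\le(4\rho/\Delta)\|\mathbf G\|_F$.
- Otherwise, each entry of $\tilde{\mathbf U}$ differs from that of $\mathbf W$ by less than $\Delta/2$. The signs $e_{dij}$ between different clusters are then those of $\mathbf W$. Each row of $\Pi\mathbf S$ consists of the cluster averages of the weights $2t-T-1$, which gives $\|\Pi\mathbf S\|_F^2=N^2:=D(T^3-\sum_jm_j^3)/3$. Hence $\mu_1\le\|\mathbf G\|_F/N$. Also $\langle\Pi^\perp\mathbf S,\boldsymbol\Xi\rangle\le P(\boldsymbol\Xi)$, where $P(\boldsymbol\Xi)$ is the sum of $|\Xi_{di}-\Xi_{dj}|$ over all rows and within-cluster pairs.

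In both cases, (6) holds for large $\Delta$ with $R(\boldsymbol\Xi)=\|\Pi\boldsymbol\Xi\|_F+P(\boldsymbol\Xi)/N$.

It remains to bound the second moment of $R(\mathbf Z)$. We have $\mathbb E\|\Pi\mathbf Z\|_F^2=Dk$. Since $m_j\le T/k+1$,
$$\mathbb EP(\mathbf Z)\le\frac{DT^2}{k\sqrt\pi},\qquad N^2\ge\frac{DT^3}3\Big(1-\frac1{k^2}\Big)\Big(1-\frac3T\Big).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}P(\mathbf Z)\le D\sum_jm_j^3/3\le4DT^3/(3k^2)$. So Lemma 1 applies with $r=\sqrt{3/(\pi(k^2-1))}+C\sqrt{k/T}$. ∎

### 3.6. Arbitrary Estimators

Let $\mathcal I_k$ be the infimum of the Fisher information $\int f'^2/f$ over mixtures $f=\nu*\varphi$, where $\nu$ has at most $k$ atoms.

**Lemma 3.** *$\mathcal I_k=(2+o(1))\log k/k^2$.*

*Proof.* **Upper bound.** Let $\omega^2=2\log k+2\log\log k$, $h=2\pi/\omega$ and $K=(k+1)h$. Define $p$ and $\delta$ as in (9) with this $K$. Let $\nu$ put mass $hp(jh)$ at $jh$, for $1\le j\le k$. These masses sum to one.

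Put $u_j=jh-y$ and $S_m(y)=\sum_{j\in\mathbb Z}h\varphi(u_j)u_j^m$. Poisson summation gives
$$S_0(y)=\sum_{l\in\mathbb Z}e^{-l^2\omega^2/2}\cos(l\omega y).$$
Also $S_1=S_0'$ and $S_2=S_0+S_0''$. Since $e^{-\omega^2/2}=1/(k\log k)$, we have $S_0,S_2=1+o(1)$ and $S_1=o(\omega/k)$, uniformly in $y$.

The sums $\sum_jh\varphi(u_j)|u_j|^3$ are bounded, and $p(y+u)=p(y)+p'(y)u+O(u^2K^{-3})$. Hence
$$f=pS_0+p'S_1+O(K^{-3}),\qquad f'=pS_1+p'S_2+O(K^{-3}).$$
On $B=[K^{1/4},K-K^{1/4}]$, (9) gives $f=(1+o(1))p$ uniformly, and $\int_B1/p\le CK^3$. By Minkowski's inequality,
$$\Big(\int_B\frac{f'^2}f\Big)^{1/2}\le o(\omega/k)+(1+o(1))\frac{2\pi}K+O(K^{-3/2})=(1+o(1))\frac\omega k.$$

For the complement, let $X\sim\nu$ be independent of $Z$. Since $f'(y)/f(y)=-\mathbb E[Z\mid X+Z=y]$,
$$\int_{B^c}\frac{f'^2}f\le\mathbb E[Z^2;X+Z\notin B]\le\Pr(\delta(X)\le2K^{1/4})+\mathbb E[Z^2;|Z|>K^{1/4}].$$
The right side is $O(K^{-9/4})=o(\omega^2/k^2)$. This proves the upper bound.

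**Lower bound.** Let $f=\nu*\varphi$ have Fisher information $\mathcal I\le3\log k/k^2$, and fix $\varepsilon\in(0,1)$. We first show that almost all the mass of $f$ lies near the atoms. We use a band-limited test function of a type familiar from packing bounds (Cohn & Elkies, 2003).

By approximating $\cos\pi\xi$, choose a smooth, even, real function $\hat v$ supported in $[-\frac12,\frac12]$ with $\int\hat v'^2<(1+\varepsilon)^2\pi^2\int\hat v^2$. Let $v$ be its inverse Fourier transform. By Plancherel's identity, $((1+\varepsilon)^2\pi^2-x^2)v(x)^2$ has positive integral. Normalize it to have integral one, and call it $\chi_0$. Then $\hat\chi_0$ is smooth and supported in $[-1,1]$, and $\chi_0(x)\le0$ for $|x|\ge(1+\varepsilon)\pi$.

Now let $\omega=(1-\varepsilon)\sqrt{2\log k}$ and $\chi(x)=\omega\chi_0(\omega x)$. Define $\vartheta$ by $\hat\vartheta(\xi)=\hat\chi_0(\xi/\omega)e^{\xi^2/2}$. Then $\vartheta*\varphi=\chi$ and $\int\vartheta=1$. Cauchy–Schwarz and Plancherel's identity give
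$$\int|x\vartheta(x)|\,dx\le C(\|\hat\vartheta'\|_2+\|\hat\vartheta''\|_2)=O_\varepsilon\big(\omega^3k^{(1-\varepsilon)^2}\big).$$

Let $A$ be the set of points within $(1+\varepsilon)\pi/\omega$ of an atom. Its measure is at most $\ell=2(1+\varepsilon)\pi k/\omega$. Outside $A$, we have $f*\vartheta=\nu*\chi\le0$. Since $\|f'\|_1\le\sqrt{\mathcal I}$,
$$\eta:=\int_{A^c}f\le\|f-f*\vartheta\|_1\le\|f'\|_1\int|x\vartheta(x)|\,dx=o(1),$$
uniformly in $\nu$.

Let $t^2=\sqrt\eta/\ell$. The open set where $\sqrt f>t$ has measure at most $\ell+\eta/t^2=\ell(1+\sqrt\eta)$. Restricting to $A$ shows that $\|(\sqrt f-t)_+\|_2\ge\sqrt{1-\eta}-\eta^{1/4}$. Wirtinger's inequality, applied on each component of the open set, gives
$$\sqrt{\mathcal I}=2\|(\sqrt f)'\|_2\ge(1-o(1))\frac{2\pi}\ell=(1-o(1))\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\sqrt{2\log k}}k.$$
As $\varepsilon$ is arbitrary, the lemma follows. ∎

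*Proof of Theorem 4.* The matrix $\mathbf Y$ is a sufficient statistic. Rescale so that $\boldsymbol\Xi$ is standard normal. By the identity of Brown (1971), the Bayes risk for one entry under a prior $\nu$ is one minus the Fisher information of $\nu*\varphi$. Drawing all entries of $\mathbf W$ independently from a prior with $k$ atoms thus shows that every estimator has $\operatorname{gain}_k\le\mathcal I_k$.

Conversely, let a row of $\mathbf W\in\mathcal W_k$ have empirical distribution $\nu$. Let $\boldsymbol\theta^*$ apply the posterior mean under $\nu$ to each entry of that row of $\mathbf Y$. Its average risk is the Bayes risk of $\nu$, which is at most $1-\mathcal I_k$.

Saha & Guntuboyina (2020, Proposition 3.3) analyze the empirical Bayes estimator $\hat{\boldsymbol\theta}$ based on the nonparametric maximum likelihood mixture. For any $T$ normal means taking at most $k$ distinct values, they prove
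$$T^{-1}\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|^2\le\xi:=Ck(\log T)^C/T.$$
Apply this estimator to each row. Minkowski's inequality gives $\operatorname{gain}_k\ge\mathcal I_k-2\sqrt\xi-\xi$. For $T\ge k^6$, we have $\sqrt\xi=o(k^{-2})$, and Lemma 3 completes the proof. ∎

## 4. Conclusion and Future Work

We determined the worst-case benefit of feature-level task clustering when there are many clusters, polynomially more tasks, and nearly orthogonal designs. Replacing the equally spaced weights of pairwise fusion by Student weights multiplies the saving by $\pi^2/3$ at the same per-iteration cost, and no convex regularizer improves on this to leading order. For orthogonal designs, unrestricted estimators gain a further factor of $(2/\pi)\log k$.

These constants are asymptotic, and we have not shown that the Student weights are better for small $k$. The optimal regularizer for a fixed $k$ remains to be found, as do the sharp constants for ill-conditioned or rank-deficient designs.
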